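# A Counting Proof that Skewed Dichotomic Search Is Asymptotically Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider dichotomic search among $n\ge2$ values when a positive trial costs $1$ and a negative trial costs $c\ge 1$. Sellmann and Kadioglu showed that splitting at the ratio $a$ with $a^c+a=1$ is asymptotically optimal, both in the worst case and in expectation for a uniformly distributed optimum. We give a short proof whose main step is one injection followed by the binomial theorem. It needs no Kraft inequality, entropy, or Jensen inequality. It shows that the worst-case cost of the skewed search is within $7c/2$, and within a factor of $8$, of the expected cost of any protocol.

## 1 Introduction

A feasibility solver can minimize an integer objective through a sequence of trials, each of which asks whether some value can be achieved. Refuting a value is often more expensive than achieving it. Sellmann and Kadioglu [12] model this by charging $1$ for a positive trial and $c\ge1$ for a negative one. Their main result is that splitting the remaining interval at the ratio $a$ with $a^c+a=1$ is asymptotically optimal among all dichotomic protocols. This holds in expectation under the uniform distribution and in the worst case [12, Theorem 4 and Corollary 1]. Their proof combines a known formula for the cost of skewed trees (see [2]), a linear program, and an induction whose step is settled by differentiating twice.

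The model has a longer history. The equation $a^c+a=1$ determines Shannon's capacity of a channel with letters of durations $1$ and $c$ [13]. Optimal trees and searches for such costs are studied in [14, 7, 6, 11, 4], and nearly optimal splitting rules in [1, 5]. The simplest earlier route to the lower bound that we know is the entropy bound for unequal letter costs (see [9, 1]). It first establishes a weighted Kraft inequality and then passes to the expected cost by a convexity inequality.

Both steps can be avoided. Suppose the optimum lies in $\{1,2,3\}$, and a protocol tries $2$ and, if that succeeds, $1$. The three optima produce the answer strings `++`, `+-` and `-`. Writing these one after another in all six orders gives

`+++--`, `++-+-`, `+-++-`, `+--++`, `-+++-`, `-+-++`.

The six strings are distinct, and each has three plus signs and two minus signs. In general, a protocol for $n$ optima yields $n!$ distinct strings with the same letter counts. There are that many only if the total cost of the letters is large.

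In this paper, we derive the theorem of Sellmann and Kadioglu from this observation. Counting concatenations of codewords is an idea of McMillan [10] and Karush [8], and counting strings with fixed letter counts is the basis of the method of types [3]. The upper bound is the usual interval-shrinking argument, which also underlies [12, Theorem 2], with the rounding included. Our contribution is to use every optimum exactly once, so that a single count bounds the expected cost. None of the cited results is used in the proofs.

## 2 Skewed Binary Search

We use the cost model of [12] and allow a slightly larger class of competing protocols.

**Definition 1.** *An unknown optimum $y$ lies in an interval $\{l,\dots,u\}$ of $n$ integers. A* trial *at $x$ is* positive *and costs $1$ if $y\le x$. Otherwise it is* negative *and costs $c$, where the real number $c\ge1$ is the* bias. *A* protocol *$P$ is a deterministic algorithm that determines every possible $y$ by finitely many trials. We write $E(P)$ for its expected cost when $y$ is uniformly distributed, and $W(P)$ for its worst-case cost.*

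*The* skewed search with balance $a$ *makes its trial at $x=l+\lfloor a(u-l)\rfloor$. It then replaces $u$ by $x-1$ if the trial is positive, and $l$ by $x+1$ otherwise. It repeats this until the interval is empty, and returns $l$.*

From now on, $a$ is the unique number in $[1/2,1)$ with $a^c+a=1$, and $S$ is the skewed search with this balance. We set

$$L:=\frac{\ln n}{\ln\frac1a}=\frac{c\,\ln n}{\ln\frac1{1-a}}.$$

**Lemma 1.** $W(S)\le L+2c$.

*Proof.* Call $w=u-l$ the width of the current interval. A positive trial leaves width $\lfloor aw\rfloor-1<aw$. A negative trial leaves width $w-\lfloor aw\rfloor-1<(1-a)w=a^cw$. Hence, once the search has spent $t$, the width is at most $a^tn$.

If $n=1$, there is only one trial. Otherwise, let $t$ be the amount spent before the last trial that is made at width at least $1$. Then $1\le a^tn$, so $t\le L$. This trial leaves at most one point, so at most one more trial follows. The two together cost at most $2c$. □

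The bound in terms of the bias alone [12, Lemma 2 and Theorem 3] follows quickly.

**Theorem 1.** *For $c>1$, we have $E(S)\le W(S)\le 2c\left(\frac{\ln n}{\ln c}+1\right)$.*

*Proof.* Let $b=1-a$. Then $b=(1-b)^c\le e^{-cb}\le\frac1{cb}$, so $\ln\frac1b\ge\frac12\ln c$. Now apply Lemma 1. □

We turn to the lower bound. It does not matter here that the questions are comparisons.

**Lemma 2.** *Suppose a deterministic algorithm identifies an unknown element of an $n$-element set by yes/no questions, where a positive answer costs $1$ and a negative answer costs $c$. Then its average cost $E$ over the $n$ elements satisfies $E\ge L-\frac32c$.*

*Proof.* Run the algorithm once for each of the $n$ elements, in any order, and write all the answers in one string. The numbers $p$ of positive and $q$ of negative answers do not depend on the order, and $p+cq=nE$.

The string determines the order: feed its answers to the algorithm, and restart the algorithm each time it names an element. Hence $n!\le\binom{p+q}{p}$. Since $a^c=1-a$, the binomial theorem gives

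$$n!\,a^{nE}\le\binom{p+q}{p}a^p(1-a)^q\le1 .$$

From $e^n\ge n^n/n!$ we get $a^E\le e/n$, that is, $E\ge L-1/\ln\frac1a$. Finally, $a^c=1-a\le\frac12$ gives $1/\ln\frac1a\le c/\ln2<\frac32c$. □

The two lemmas yield the main theorem [12, Theorem 4], with explicit constants.

**Theorem 2.** *For every bias $c\ge1$, every $n\ge2$, and every protocol $P$,*

$$E(S)\le W(S)\le L+2c\le E(P)+\tfrac72c\le 8\,E(P).$$

*In particular, under the uniform distribution the expected cost of $S$ is optimal up to a factor that is independent of both $n$ and $c$.*

*Proof.* By Lemmas 1 and 2, only the last inequality remains. Positive answers never rule out the value $l$, so each of the other $n-1$ optima requires a negative trial. Thus $E(P)\ge c(n-1)/n\ge c/2$. □

Taking $P=S$ shows that $E(S)$ and $W(S)$ are both in $\Theta(L+c)$ for $n\ge2$, which is [12, Lemma 1]. For $n=1$, all dichotomic searches in the sense of [12] make the same single trial. We also obtain worst-case optimality [12, Corollary 1] and the best leading coefficient.

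**Corollary 1.** *For $c\ge1$, $n\ge2$, and every protocol $P$, we have $W(S)\le W(P)+\frac72c$ and $W(S)\le8\,W(P)$. For fixed $c$ and $n\to\infty$, each of $E(S)$, $W(S)$, $\min_PE(P)$ and $\min_PW(P)$ equals $\ln n/\ln\frac1a+O(1)$.*

*Proof.* The first claim follows from Theorem 2 and $E(P)\le W(P)$. By Lemmas 1 and 2, all four quantities lie between $L-\frac32c$ and $L+2c$. □

Skewed searches with other balances are protocols too. The balance $a$ therefore minimizes the coefficient of $\ln n$ in both the expected and the worst-case cost, which is the content of [12, Theorems 1 and 2]. As in the proofs given there, this minimality is asymptotic. For $c=3$ and $n=4$, the balance $a\approx0.682$ has costs $2,5,7,4$ on the four optima, while the balance $1/2$ has costs $2,4,4,7$.

## 3 Skewed Search and the Entropy Bound

The proof is now complete, and we compare it with the entropy argument. That argument first proves Kraft's inequality $\sum_y a^{\mathrm{cost}(y)}\le1$, by induction over the decision tree or by putting a measure on answer sequences. It then uses the inequality of Jensen or Gibbs to pass from the average of $a^{\mathrm{cost}(y)}$ to the average cost.

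The entropy argument is also short, so the saving over it lies mainly in the tools required. Its two steps are needed because the answer strings have different lengths and costs. In Lemma 2, all the strings have the same length and the same cost $nE$. There is nothing left to average, and the strings are counted by one binomial coefficient.

The entropy argument gives $E(P)\ge L$, without the term $-\frac32c$. Asymptotic optimality does not need this sharper form, but it follows from Lemma 2 by the standard device of taking powers.

**Corollary 2.** *Every protocol $P$ satisfies $E(P)\ge L$. Hence $W(S)\le E(P)+2c$.*

*Proof.* Running $P$ on $r$ separate instances in succession identifies one of $n^r$ tuples at average cost $rE(P)$. Lemma 2 gives $rE(P)\ge rL-\frac32c$. Divide by $r$ and let $r\to\infty$. The second claim follows from Lemma 1. □

This also covers the intermediate bound $L+c/2$ in the proof of [12, Theorem 4]. The induction there starts from a cost of at least $c/2$ for a single remaining candidate, and adding this final charge to Corollary 2 gives the same bound. When only trials are charged, the extra term cannot be kept: for $c=1$ and $n=3$, the search $S$ always costs $2<\log_23+\frac12$.

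## 4 Conclusions

We gave a self-contained proof that, for trial costs $1$ and $c\ge1$, the balance with $a^c+a=1$ is asymptotically optimal in the worst case and in expectation under the uniform distribution. The upper bound holds because spending $t$ leaves at most a fraction $a^t$ of the width of the interval. The lower bound holds because the answer strings of any protocol can be arranged into $n!$ distinct strings with the same letter counts.
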